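# Minimax Rates for Learning Group-structured Individualized Treatment Rules with Many Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Group outcome weighted learning (GROWL) divides $M$ treatments into $K$ groups and learns which group to recommend to each patient. Its existing convergence theorem requires $MK^2=o(\log n)$ and a gap between optimal and other partitions, and its bound is proportional to the number of partitions. We determine the minimax regret of this problem up to constants, with no gap condition and no restriction on $M$. If the weights at an optimal partition are bounded by $Z\ge K$ and the geometric noise exponent is $q$, the rate is
$$\sqrt{\frac{Z(M-K)\log K}{n}}+\Big(\frac{Z\log K}{n}\Big)^{q/(2q+1)}$$
whenever this quantity is polynomially small, and GROWL with truncated weights attains it adaptively. A refined formula covers all remaining cases. For fixed $K$ and $Z$, we also show that the smallest gap permitting exact recovery of an optimal partition has order $(n\log n)^{-q/(2q+1)}$, which is below the minimax regret.

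**Keywords:** Group structure, Individualized treatment rules, Minimax regret, Outcome weighted learning, Polynomial approximation.

## 1. Introduction

An individualized treatment rule (ITR) recommends a treatment on the basis of a patient's covariates. It can be learned by modeling the outcome (Qian and Murphy, 2011) or by maximizing an inverse probability weighted estimate of its value (Zhao et al., 2012). Both approaches suffer when there are many treatments, because each treatment is then observed rarely. Pooling treatments that act alike is a natural remedy, but the groups must be learned from the same data.

Ma, Zeng and Liu (2023) proposed GROWL, which learns the partition and the rule together. Their main result, Theorem 6, assumes that an optimal partition has weights bounded by $Z$ and geometric noise exponent $q$. It further requires that $MK^2=o(\log n)$ and that the value gap $\Psi$ between optimal and other partitions dominate the stochastic error. With the tuning recommended there, it bounds both the regret and the probability of a wrong partition by order $\Gamma KZn^{-q/(3q+1)}$, where $\Gamma\ge K^{M-K}$ is the number of partitions. The guarantee thus needs a sample size exponential in the number of treatments.

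Several related results address parts of this problem. Fusion methods (Ma, Zeng and Liu, 2022; Zhu et al., 2025) recover separated groups through linear models or linear working models, and Zhu et al. bound the regret once the groups are correct. With two treatments there is no partition to learn, and Gaussian kernel methods achieve the exponent $q/(2q+1)$ (Steinwart and Scovel, 2007; Zhao et al., 2012; Wang, 2026). Pessimistic policy learning needs overlap only at the comparator (Jin et al., 2022; Gabbianelli et al., 2024). For a finite policy class its regret depends on the logarithm of the class size, and our upper bound uses this principle. Rates that add a clustering cost to an estimation cost appear in graphon estimation (Gao et al., 2015) and, up to logarithms, in adaptively sampled bandits with exactly clustered contexts (Lee et al., 2023). To our knowledge, neither the minimax regret of group-structured ITRs nor the gap needed for partition recovery has been determined.

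We make three contributions. First, we prove a finite sample bound for GROWL with truncated weights. It removes the gap and growth conditions from the regret bound, replaces the factor $\Gamma$ by an additive term of order at most $\sqrt{Z\log\Gamma/n}$, and makes the probability of a wrong partition exponentially small. Second, we prove a lower bound that matches the upper bound jointly in $n$, $M$, $K$ and $Z$, including all logarithms. In particular, when $M\ge 2K$, uniformly consistent learning is possible exactly when $ZM=o(n)$. Third, we find the critical gap for partition recovery, which is smaller than the minimax regret by a power of $\log n$.

Section 2 describes the framework and the estimators, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the appendix.

## 2. Methodology

### 2.1 Framework

We observe $n$ independent copies of $(X,A,R)\sim P$, with covariates $X\in\mathcal X=[0,1]^d$, treatment $A\in[M]=\{1,\dots,M\}$ and outcome $R\in[0,1]$. The propensities $p(a|x)>0$ are known. The values below have their causal meaning under consistency and unconfoundedness. For $G\subseteq[M]$, write $p(G|x)=\sum_{a\in G}p(a|x)$ and $\mu_G(x)=\mathbb E[R\mid A\in G,X=x]$.

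A partition is a surjection $\delta:[M]\to[K]$, where $2\le K\le M$, and its groups are $G_k^\delta=\delta^{-1}(k)$. A rule $D$ assigns to each $x$ a probability vector $(D_1(x),\dots,D_K(x))$. A patient receives group $k$ with probability $D_k(x)$, and then a treatment in that group with probability proportional to its propensity. The value of this procedure and the best value under $\delta$ are
$$\mathcal V(\delta,D)=\mathbb E\sum_k D_k(X)\mu_{G_k^\delta}(X),\qquad \mathcal V^*(\delta)=\mathbb E\max_k\mu_{G_k^\delta}(X).$$
Let $\mathcal V^*=\max_\delta\mathcal V^*(\delta)$, and let $\Delta^*$ be the set of maximizers. The regret and the gap are
$$\operatorname{Reg}(\delta,D)=\mathcal V^*-\mathcal V(\delta,D),\qquad \Psi=\tfrac12\min_{\delta\notin\Delta^*}\{\mathcal V^*-\mathcal V^*(\delta)\}.$$
For deterministic rules, these are the definitions of Ma et al. (2023).

### 2.2 GROWL with Truncated Weights

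For $z\ge1$, put $w_G=\mathbb I[A\in G]\min\{R/p(G|X),z\}$ and
$$\mathcal V_z(\delta,D)=\mathbb E\sum_kD_k(X)w_{G_k^\delta}.$$
Let $\widehat{\mathcal V}_z$ be the same expression with the sample mean $\mathbb E_n$ in place of $\mathbb E$. Truncation (Ionides, 2008) can only lower a value, so $\mathcal V_z\le\mathcal V$.

Let $\mathbf W_1,\dots,\mathbf W_K\in\mathbb R^{K-1}$ be unit vectors that sum to zero and have pairwise inner products $-1/(K-1)$. For $\gamma\in[0,1]$, the reinforced angle-based loss of Zhang et al. (2016) is
$$L_\phi(k,f)=(1-\gamma)\sum_{l\ne k}(1+\langle\mathbf W_l,f\rangle)^++\gamma(K-1-\langle\mathbf W_k,f\rangle)^+.$$
Let $\mathcal H_\sigma$ be the reproducing kernel Hilbert space of $\exp(-\sigma^2|x-x'|^2)$. As in the theory of Ma et al. (2023), we require $-1\le\langle\mathbf W_k,f(x)\rangle\le K-1$ for all $k$ and $x\in\mathcal X$, and we call such $f\in\mathcal H_\sigma^{K-1}$ feasible. Given an integer resolution $b$, set $\sigma^2=b^2/(4\log n)$ and $\lambda=n^{-4}$, and define
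$$(\hat\delta,\hat f)\in\operatorname*{arg\,min}_{\delta,\ f\text{ feasible}}\ \mathbb E_n\Big[w_{G^\delta_{\delta(A)}}\{L_\phi(\delta(A),f(X))-K\}\Big]+\lambda\|f\|^2.\tag{1}$$
If the weights are at most $z$ under every partition, truncation has no effect and (1) is the original GROWL criterion. The proof of their Theorem 6 uses the weight bound in this stronger form.

A feasible $f$ defines the rule $D^f_k=(1+\langle\mathbf W_k,f\rangle)/K$, and $L_\phi(k,f)=K(1-D_k^f)$. Hence (1) maximizes
$$\widehat{\mathcal V}_z(\delta,D^f)-\lambda\|f\|^2/K.\tag{2}$$
The *kernel estimator* is $(\hat\delta,\hat D)$ with $\hat D=D^{\hat f}$.

We also use a *histogram estimator*. It divides $\mathcal X$ into $b^d$ equal cubes and maximizes $\widehat{\mathcal V}_z$ over all partitions and all deterministic rules that are constant on each cube.

### 2.3 Selection of Tuning Parameters

Fit the kernel estimator for all integers $1\le z\le n$ and $\log n\le b\le2n$. Evaluate each fit on an independent validation sample of size $n$, and keep the one that maximizes
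$$\widehat{\mathcal V}^{\rm val}_z(\hat\delta,\hat D)-u_z,\qquad u_z=\sqrt{8z\log n/n}+2z\log n/n.\tag{3}$$
The number of groups may be selected from $\{2,\dots,M\wedge n\}$ by the same criterion.

## 3. Theoretical Properties

Fix $d\ge 1$, $q>0$ and $U>0$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on these three numbers and may change from line to line.

**Assumption 1.** Some $\delta^*\in\Delta^*$, with groups $G_1^*,\dots,G_K^*$, has the following properties.

(a) $R/p(G^*_{\delta^*(A)}|X)\le Z$ almost surely, where $Z\ge1$.

(b) Let $\eta=\max_k\mu_{G_k^*}-\min_k\mu_{G_k^*}$. There are disjoint measurable sets $\mathcal X_1,\dots,\mathcal X_K$ such that $G_k^*$ is a best group on $\mathcal X_k$, and $\eta=0$ almost surely outside their union. With $\tau(x)=\operatorname{dist}(x,\bigcup_{l\ne k}\mathcal X_l)$ for $x\in\mathcal X_k$,
$$\mathbb E\big[\eta(X)e^{-\tau(X)^2/t}\big]\le Ut^{qd/2}\quad\text{for all }t>0.$$

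These are the weight bound and the generalized geometric noise condition of Ma et al. (2023). We have made explicit that a point where some, but not all, groups tie for best belongs to one of their regions. A bounded outcome of either sign can be rescaled to $[0,1]$, and (a) then holds whenever each $G_k^*$ has propensity at least $1/Z$. Let $\mathcal P=\mathcal P(M,K,Z)$ be the class of distributions satisfying Assumption 1.

The rates depend on the complexity
$$H(N)=N\log K+(M-K)\log\{2(N\wedge K)\}+\log\binom MK,\qquad N=1,2,\dots$$
It bounds the logarithm of the number of ways to give $N$ covariate cells one group each from a common partition. Define
$$\rho_n=1\wedge\min_{N\ge1}\Big\{N^{-q}+\sqrt{\frac{ZH(N)}n}\Big\},\qquad \bar\rho_n=\sqrt{\frac{Z(M-K)\log K}{n}}+\Big(\frac{Z\log K}{n}\Big)^{\frac q{2q+1}}.$$

### 3.1 Convergence Rate

**Theorem 1 (Regret and partition error).** *Let $P\in\mathcal P$, $z\ge Z$ and $\varepsilon=b^{-qd}+\sqrt{zH(b^d)/n}$. Let $(\hat\delta,\hat D)$ be the kernel estimator with $n\ge\max(3,K)$ and $b\ge\log n$, or the histogram estimator with any $n,b\ge1$. There is a constant $C_1=C_1(d,q,U)$ for which the following hold.*

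*(I) For every $t>0$, with probability at least $1-2e^{-t}$,*
$$\operatorname{Reg}(\hat\delta,\hat D)\le C_1\big(\varepsilon+\sqrt{zt/n}\big).$$

*(II) If $\Psi>C_1\varepsilon$, then $\Pr(\hat\delta\notin\Delta^*)\le2\exp\{-n\Psi^2/(C_1^2z)\}$.*

*For the kernel estimator, the deterministic rule $\arg\max_k\langle\mathbf W_k,\hat f\rangle$ has regret at most $K\operatorname{Reg}(\hat\delta,\hat D)$.*

Part (I) involves neither the gap nor the propensities of individual treatments. Its proof shows that the kernel rule is determined, up to a negligible error, by its values at $O(b^d)$ fixed points. The empirical process is linear in these values, so it is largest when each of them selects a single group. This reduction yields the factor $\log K$, where a dimension count would give $K$, and it loses no power of $\log n$.

**Corollary 2 (Adaptation).** *Let $P\in\mathcal P$, $n\ge\max(3,K)$ and $\rho_n\le(\log n)^{-qd}$. The kernel estimator selected by (3), which does not use $Z$, $q$ or $U$, has expected value at least $\mathcal V^*-C\rho_n$. This remains true when (3) also selects the number of groups.*

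### 3.2 Minimax Regret

In the lower bounds, an estimator may be randomized and may know both the propensities and the law of $X$.

**Theorem 3 (Minimax regret).** *For all $n\ge1$, $2\le K\le M$ and $Z\ge K$,*
$$c\rho_n\le\inf_{(\hat\delta,\hat D)}\ \sup_{P\in\mathcal P}\ \mathbb E\operatorname{Reg}(\hat\delta,\hat D)\le C\rho_n.$$
*The lower bound holds even among distributions whose weights are at most $Z$ under every partition. Moreover:*

*(I) We always have $\rho_n\le C\bar\rho_n$. If $K$ is bounded, or if $\bar\rho_n\le n^{-\beta}$ for a fixed $\beta>0$, then $\rho_n\asymp1\wedge\bar\rho_n$, with constants that also depend on that bound or on $\beta$.*

*(II) Along any sequence with $M\ge2K$, $\rho_n\to0$ if and only if $ZM/n\to0$.*

The range $Z\ge K$ is the natural one, since at every $x$ some group has propensity at most $1/K$. The first term of $\bar\rho_n$ is the cost of learning the partition, and the second is the cost of learning the rule. The general lower bound uses propensities that depend on the covariates. For fixed $K$, the same difficulty already occurs in the simplest randomized trial.

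**Proposition 4 (Balanced homogeneous trials).** *Fix $K$, let $M$ be a multiple of $K$, and let $Z=K$. Restrict $\mathcal P$ to distributions with $p(a|x)=1/M$ whose treatments form $K$ groups of equal size, with a common mean outcome function within each group. The minimax regret over this subclass has order $1\wedge\{\sqrt{M/n}+n^{-q/(2q+1)}\}$, with constants that also depend on $K$.*

In such trials, not knowing the groups has no effect on the rate until $M$ reaches $n^{1/(2q+1)}$. Without group structure, that is, with $K=Z=M$, the rate is $1\wedge(M\log M/n)^{q/(2q+1)}$.

### 3.3 Recovery of the Partition

By Theorem 1, an optimal partition can be recovered when $\Psi$ is a large multiple of the minimax regret. A smaller gap is in fact enough.

**Theorem 5 (Critical gap).** *Fix $K\ge2$, $Z\ge K$ and $0<\beta<\min(1,q)/(2q+1)$. Let $K<M\le n^\beta$ and $\psi_n=(n\log n)^{-q/(2q+1)}$. The following hold with constants that also depend on $K$, $Z$ and $\beta$.*

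*(I) There is an estimator $\tilde\delta$ such that, for all large $n$ and all $P\in\mathcal P$,*
$$\Pr\{\mathcal V^*-\mathcal V^*(\tilde\delta)\le C\psi_n\}\ge1-1/n.$$
*In particular, $\Pr(\tilde\delta\in\Delta^*)\ge1-1/n$ whenever $\Psi\ge C\psi_n$.*

*(II) For a sufficiently small $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{\hat\delta}\ \sup_{P\in\mathcal P:\ \Psi\ge c\psi_n}\Pr(\hat\delta\notin\Delta^*)\ge\tfrac12.$$

Choosing a partition requires only the numbers $\mathcal V^*(\delta)$, not the rules that achieve them. Their plug-in estimates are biased upward, because a maximum is taken in every covariate cell. We reduce this bias by polynomial approximation and prove optimality by moment matching. This pair of techniques comes from nonsmooth functional estimation (Lepski et al., 1999; Cai and Low, 2011; Jiao et al., 2018). Here the correction must hold uniformly over exponentially many partitions, and the priors must satisfy the geometric noise condition without a logarithmic loss.

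## 4. Discussion

Group-structured rules can be learned with a number of treatments almost proportional to $n/Z$, and no separation between partitions is needed for small regret. Theorem 3 gives the exact order of that regret, and Theorem 5 gives the exact order of the separation needed to identify the partition.

Three questions remain open. Our results, like the earlier theorem, concern an exact optimizer over partitions, and we give no guarantee for genetic or greedy searches. We also assume known propensities. Finally, Theorem 5 does not determine the critical gap when $K$ or $Z$ diverges, or when $M$ grows faster than allowed there.

## Appendix

Appendix A states five lemmas, Appendix B proves the main results, and Appendix C proves the lemmas.

## Appendix A. Useful Lemmas

We use standard concentration inequalities from Boucheron et al. (2013). Bernstein's inequality takes the following form: if $g\le a$ and $\mathbb Eg^2\le v$, then $(\mathbb E_n-\mathbb E)g\le\sqrt{2vt/n}+at/(3n)$ with probability at least $1-e^{-t}$.

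The function $H$ is increasing. Since $a\le2^{a-1}$ for integers $a\ge1$, it also satisfies
$$H(aN)\le aH(N).\tag{4}$$

The Jackson kernel $\mathcal J_r$ is the probability density on $[-\pi,\pi]$ proportional to $\{\sin(rt/2)/\sin(t/2)\}^4$. It is a trigonometric polynomial of degree $2r-2$ with nonnegative Fourier coefficients. It satisfies $\mathcal J_r(0)\ge cr$ and $\int|t|\mathcal J_r(t)\,dt\le C/r$ (DeVore and Lorentz, 1993, Chapter 7).

**Lemma 6 (Uniform deviation).** *Let $\ell_1,\dots,\ell_N$ be fixed functions on $\mathcal X$ with $\sum_j|\ell_j|\le\Lambda$. With probability at least $1-e^{-t}$, for all partitions $\delta$ and all probability vectors $\alpha_1,\dots,\alpha_N$ on $[K]$,*
$$(\mathbb E_n-\mathbb E)\sum_{j,k}\alpha_{jk}\ell_j(X)w_{G_k^\delta}\le\Lambda\Big[\sqrt{\frac{2z\{H(N)+t\}}n}+\frac{z\{H(N)+t\}}{n}\Big].$$

**Lemma 7 (Approximation).** *Let $P\in\mathcal P$. Some deterministic rule $D^0$, constant on the $b^d$ cubes, has $\operatorname{Reg}(\delta^*,D^0)\le Cb^{-qd}$. If $n\ge3$, some feasible $f^0$ has $\operatorname{Reg}(\delta^*,D^{f^0})\le Cb^{-qd}$ and $\|f^0\|^2\le3^dK^2b^dn$.*

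**Lemma 8 (Sampling formula).** *Let $n\ge3$ and $b\ge\log n$. There are $N\le Cb^d$ points $y_j\in\mathcal X$ and functions $\ell_j$, with $\sum_j\ell_j=1$ and $\sum_j|\ell_j|\le3^d$, such that every $h\in\mathcal H_\sigma$ satisfies*
$$\sup_{x\in\mathcal X}\Big|h(x)-\sum_{j=1}^Nh(y_j)\ell_j(x)\Big|\le Cn^{-6}\|h\|.$$

The proofs of Lemmas 7 and 8 use band-limited and polynomial approximation in Gaussian kernel spaces, in the manner of van der Vaart and van Zanten (2009).

**Lemma 9 (A form of Fano's inequality).** *Let $B\ge2$, and let $\theta$ be uniform on a set $\Theta\subseteq[B]^J$ with $|\Theta|\ge B^{J/2}$. Suppose that, for every $\theta$, the law of the data is within Kullback–Leibler divergence $(J\log B)/8$ of one fixed law. Then every estimator $\hat\theta\in[B]^J$ has expected Hamming error $\mathbb E\,d_H(\hat\theta,\theta)\ge J/16$.*

Because $B!\ge B^{B/2}$, the size condition holds when $\Theta$ consists of all concatenations of $J/B$ permutations of $[B]$.

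**Lemma 10 (Moment matching).** *For every integer $r\ge1$, there are two laws for $u\in[-1,1]$, with expectations $\mathbb E_1$ and $\mathbb E_2$, that share their first $r$ moments and satisfy*
$$\mathbb E_i|u|\le C/r\quad(i=1,2),\qquad \mathbb E_2u^+-\mathbb E_1u^+\ge c/r.$$

## Appendix B. Proofs of Theorems

### Proof of Theorem 1

Put $s=\sqrt{z\{H(b^d)+t\}/n}$. We show that, with probability at least $1-2e^{-t}$,
$$\mathcal V^*-\mathcal V_z(\hat\delta,\hat D)\le C(b^{-qd}+s).\tag{5}$$
This is trivial if $s>1$. Assume $s\le1$, so that $z\le n$ and $b^d\le2n$.

Consider the kernel estimator. Comparing $(\hat\delta,\hat f)$ with $(\hat\delta,0)$ in (2) gives $\|\hat f\|^2\le Kz/\lambda\le n^6$. Thus each $\hat D_k-1/K$ has norm at most $n^3$ in $\mathcal H_\sigma$. By Lemma 8, $\hat D_k$ is uniformly within $Cn^{-3}$ of $\sum_j\hat D_k(y_j)\ell_j$. Each $\hat D(y_j)$ is a probability vector, and $\sum_kw_{G_k^\delta}\le z\le n$. Lemma 6 and (4) therefore give, with probability at least $1-e^{-t}$,
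$$\mathcal V_z(\hat\delta,\hat D)\ge\widehat{\mathcal V}_z(\hat\delta,\hat D)-Cs.$$

Let $D^0=D^{f^0}$ be the rule from Lemma 7. Since $\lambda\|f^0\|^2/K\le C/n$, optimality in (2) gives
$$\widehat{\mathcal V}_z(\hat\delta,\hat D)\ge\widehat{\mathcal V}_z(\delta^*,D^0)-C/n.$$
The summands of $\widehat{\mathcal V}_z(\delta^*,D^0)$ lie in $[0,z]$. By Assumption 1(a) they are not truncated, so they have mean $\mathcal V(\delta^*,D^0)\le1$ and second moment at most $z$. Bernstein's inequality and Lemma 7 give, with probability at least $1-e^{-t}$,
$$\widehat{\mathcal V}_z(\delta^*,D^0)\ge\mathcal V^*-Cb^{-qd}-Cs.$$
The three displays prove (5). For the histogram estimator, apply Lemma 6 to the indicators of the cubes and use the first rule in Lemma 7.

Part (I) follows from (5) and $\mathcal V\ge\mathcal V_z$. If $\hat\delta\notin\Delta^*$, the regret is at least $2\Psi$, so (II) follows by taking $t=n\Psi^2/(C_1^2z)$.

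Finally, the group that maximizes $\langle\mathbf W_k,\hat f(x)\rangle$ has probability at least $1/K$ under $\hat D(x)$. Choosing it deterministically multiplies $\mathcal V^*(\hat\delta)-\mathcal V(\hat\delta,\hat D)$ by at most $K$ and leaves $\mathcal V^*-\mathcal V^*(\hat\delta)$ unchanged. ∎

### Proof of Corollary 2

There are at most $2n^3$ fits, counting all group numbers. By Bernstein's inequality with $t=4\log n$, all of them satisfy $|\widehat{\mathcal V}_z^{\rm val}-\mathcal V_z|\le u_z$ with probability at least $1-4/n$. On this event, the value of the selected fit is at least $\mathcal V_z-2u_z$ evaluated at any other fit.

Let $N$ attain the minimum in $\rho_n$. Then $N\ge(\log n)^d$ and $ZH(N)\le n$, so $z=\lceil Z\rceil$ and $b=\lceil N^{1/d}\rceil$ belong to the grid. For this fit, integrating (5) and using (4) gives $\mathbb E(\mathcal V^*-\mathcal V_z)\le C\rho_n$. Also $u_z+4/n\le C\rho_n$, since $H(N)\ge c\log n$. ∎

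### Proof of Theorem 3

The upper bound follows from Theorem 1 and (4), using the histogram estimator with $z=Z$ and $b=\lceil N^{1/d}\rceil$ for the minimizing $N$.

In all our lower bounds, $X$ has finite support and $R\in\{0,c_0\}$ with $c_0\le1/2$. We call $R=c_0$ a success. The sets $\mathcal X_k$ are obtained by assigning each support point to a best group. Since $e^{-\tau^2/t}\le C(t/\tau^2)^{qd/2}$, Assumption 1(b) holds for a small constant $c_0$ once we verify
$$\mathbb E[\eta(X)\tau(X)^{-qd}]\le Cc_0.\tag{6}$$

**Step 1: three layouts.** Fix $N\ge1$, and put $m=M-K$ and $L=N\wedge K$. A layout has distinct points $x_1,\dots,x_J\in[0,1/3]^d$. Each point carries an ordered list of $B\ge2$ treatments. There may also be up to $K-B$ *fillers*, which are treatments on no list. The listed treatments at $x_j$ and the fillers are called *active* at $x_j$.

A parameter $\theta\in\Theta\subseteq[B]^J$ makes entry $\theta_j$ of the list at $x_j$ the *winner* there. Each $\theta$ comes with a partition $\delta_\theta$ under which the winner at $x_j$ shares its group with no other treatment active at $x_j$.

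*Layout A.* Take $J=N$ points at mutual distance at least $cN^{-1/d}$, each with the list $(1,\dots,K)$, and no fillers. Let $\Theta=[K]^N$, and let $\delta_\theta$ be a fixed partition that separates $1,\dots,K$. Here $J\log B=N\log K$.

*Layout B, used when $L\ge2$.* Take $S=1+\lfloor m/L\rfloor$ disjoint lists of length $B=L$, and $K-L$ fillers. This uses at most $M$ treatments. There are $J=SL$ points $x_{sl}$, and $x_{sl}$ carries list $s$. Points with different $l$ are at least $cN^{-1/d}$ apart. Let $\Theta$ require $(\theta_{s1},\dots,\theta_{sL})$ to be a permutation for each $s$. Group $l$ of $\delta_\theta$ contains the winners at $x_{1l},\dots,x_{Sl}$. Each filler forms its own group, and unused treatments join group 1. Here $J\log B\ge m\log L$.

*Layout C.* Take $J=(m+1)\wedge\lfloor M/2\rfloor$ points with disjoint lists of length $B=\lfloor M/J\rfloor\wedge K$, no fillers, and $\Theta=[B]^J$. Group 1 of $\delta_\theta$ consists of the winners. The other $M-J\ge K-1$ treatments fill the remaining groups.

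In Layout C, if $J=m+1$, then $B=\lfloor M/J\rfloor$ because $M\le K(m+1)$, and $\binom MK\le(eM/J)^J\le B^{4J}$. Otherwise $J\ge M/3$. In both cases $m\log2+\log\binom MK\le CJ\log B$.

Hence one of the three layouts has $J\log B\ge cH(N)$. Use that layout, and set
$$\epsilon=\min\Big\{\frac{N^{-q}}4,\ \sqrt{\frac{ZJ\log B}{72n}}\Big\}.$$

**Step 2: the distributions.** We use two small positive numbers, choosing first $\xi$ and then $\zeta$. They may depend on all the parameters, but not on $\theta$.

Each $x_j$ has mass $(1-\xi)/J$. The treatments at $x_j$ behave as follows.

- Inactive treatments have propensity $\zeta$ and never succeed.
- Every active treatment except the first on the list has propensity $1/(2Z)$. It succeeds with probability $1/2+\epsilon$ if it is the winner, and $1/2-\epsilon$ otherwise.
- The first listed treatment has the remaining propensity, which is at least $1/2$ for small $\zeta$. It succeeds with probability $1/2$.

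The winner's mean outcome thus exceeds that of every other treatment by at least $c_0\epsilon$.

The remaining mass $\xi$ is spread evenly over distinct auxiliary points in $[2/3,1]^d$, one for each pair $a<a'$. At the point for this pair, all other treatments have propensity $\zeta$, and $a$ and $a'$ share the rest equally. A success occurs there exactly when $A=a$ and $\delta_\theta(a)\ne\delta_\theta(a')$.

Call this distribution $P_\theta$. The law of $(X,A)$ does not depend on $\theta$. Also $R\le Zp(A|X)$, so the weights are at most $Z$ under every partition.

**Step 3: membership in $\mathcal P$.** As $\zeta\to0$, the best group mean under $\delta_\theta$ tends to the best treatment mean at every support point. Any partition that is not a relabeling of $\delta_\theta$ joins some pair that $\delta_\theta$ separates, since both have $K$ groups. At that pair's auxiliary point, its best group mean tends to $c_0/2$ instead of $c_0$. Therefore $\delta_\theta\in\Delta^*$ for small $\zeta$, and the winner's group is best at each $x_j$.

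In Layouts A and B, every group has exactly one active treatment at $x_j$. Thus $\eta(x_j)\le3c_0\epsilon$ for small $\zeta$, and $\tau(x_j)\ge cN^{-1/d}$. In Layout C, group 1 is best at every $x_j$, so $\tau(x_j)\ge1/3$, while $\eta\le c_0$. For small $\xi$, the auxiliary points contribute at most $c_0$ to (6). Since $\epsilon\le N^{-q}$, (6) holds in all three layouts.

**Step 4: the regret.** Define a reference law $Q$ by making two changes to $P_\theta$: replace each success probability $1/2+\epsilon$ by $1/2-\epsilon$, and make the outcome a fair coin at the auxiliary points. This law does not depend on $\theta$. For $\epsilon\le1/4$, the divergence between Bernoulli laws with means $1/2\pm\epsilon$ is at most $16\epsilon^2$. Taking $\xi\le\epsilon^2/Z$, we obtain
$$\mathrm{KL}(P_\theta^n,Q^n)\le n(8\epsilon^2/Z+\xi)\le(J\log B)/8.$$

Given any estimator, draw a treatment at each $x_j$ from its fitted procedure. Let $\hat\theta_j$ be the position of that treatment on the list, or 1 if it is unlisted. Whenever $\hat\theta_j\ne\theta_j$, the treatment drawn is not the winner.

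Let $\bar{\mathcal V}$ be the sum of the winners' means, weighted by the masses of the $x_j$. For small $\zeta$ we have $\mathcal V^*\ge\bar{\mathcal V}-\xi$. The auxiliary points contribute at most $\xi$ to any value. For uniform $\theta$ and small $\xi$, Lemma 9 gives
$$\mathbb E\operatorname{Reg}\ge c_0\epsilon(1-\xi)\frac{\mathbb E\,d_H(\hat\theta,\theta)}{J}-2\xi\ge\frac{c_0\epsilon}{32}.$$
So the minimax regret is at least $c\min\{N^{-q},\sqrt{ZH(N)/n}\}$ for every $N$.

Let $N_0$ be the least $N$ with $\sqrt{ZH(N)/n}\ge N^{-q}$. The minimax regret is at least $cN_0^{-q}$. If $N_0=1$, this is at least $c\rho_n$. Otherwise $\rho_n\le2(N_0-1)^{-q}\le2^{q+1}N_0^{-q}$. This proves the lower bound.

**Step 5: statements (I) and (II).** Since $\binom MK\le(K+1)^m$, we have $H(N)\le(N+4m)\log K$. If $Z\log K\le n$, taking $N=\lceil\{n/(Z\log K)\}^{1/(2q+1)}\rceil$ gives $\rho_n\le C\bar\rho_n$. Otherwise $\bar\rho_n>1$.

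Conversely, $N^{-q}+\sqrt{aN}\ge a^{q/(2q+1)}$ for all $a,N>0$. Hence any $N$ with $\log\{2(N\wedge K)\}\ge c\log K$ satisfies
$$N^{-q}+\sqrt{ZH(N)/n}\ge c\bar\rho_n.$$
For bounded $K$ this covers every $N$. If $\bar\rho_n\le n^{-\beta}$, then $K\le Z\le2n$, so it covers every $N\ge n^{\beta/q}$. Smaller $N$ have $N^{-q}\ge\bar\rho_n$. This proves (I).

By (4), $H(1)\le H(N)\le NH(1)$. Thus $\rho_n\to0$ exactly when $ZH(1)/n\to0$. When $M\ge2K$ we have $H(1)\asymp M$, which proves (II). ∎

### Proof of Proposition 4

The upper bound follows from Theorem 3. In both constructions below, the homogeneous partition attains the best treatment mean at every point, so it is optimal. The divergence of the sample from the model with fair coin outcomes is at most $4n\epsilon^2/K$.

First take $K$ fixed points $x_k$ of equal mass. Let $\theta\in[K]^M$ be a concatenation of $M/K$ permutations. Treatment $a$ succeeds at $x_k$ with probability $1/2+\epsilon\mathbb I[\theta_a=k]$, where $\epsilon=c(1\wedge\sqrt{M/n})$. Condition (6) is immediate.

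Draw a group $G_k'$ from the fitted rule at each $x_k$. Let $e_k$ be the fraction of its members with $\theta_a\ne k$. The expected regret is $(c_0\epsilon/K)\,\mathbb E\sum_ke_k$. If the drawn groups are distinct, put $\hat\theta_a=k$ for $a\in G'_k$, so that $\sum_ke_k\ge d_H(\hat\theta,\theta)/M$. If two of them coincide, then $\sum_ke_k\ge1$, and the same inequality holds for any $\hat\theta$. Lemma 9 gives expected regret at least $c_0\epsilon/(16K)$.

Next fix a partition $\delta$ into equal groups. Take $N=\lceil n^{1/(2q+1)}\rceil$ points of equal mass at mutual distance at least $cN^{-1/d}$. For $\theta\in[K]^N$, let treatment $a$ succeed at $x_j$ with probability $1/2+\epsilon\mathbb I[\delta(a)=\theta_j]$, where now $\epsilon=cN^{-q}$. Then (6) holds. Draw a treatment from the fitted procedure at $x_j$, and let $\hat\theta_j$ be its label under $\delta$. Lemma 9 gives expected regret at least $c_0\epsilon/16$. ∎

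### Proof of Theorem 5(I)

Use $z=Z$, and divide $\mathcal X$ into $N\asymp(n\log n)^{1/(2q+1)}$ equal cubes $I_j$. For a partition $\delta$, put
$$Y_{jk}=\mathbb I[X\in I_j]\,w_{G_k^\delta},\qquad\nu_{jk}=\mathbb EY_{jk},\qquad F(\delta)=\sum_j\max_k\nu_{jk}.$$
Then $F(\delta)\le\mathcal V^*(\delta)$, and Lemma 7 gives $F(\delta^*)\ge\mathcal V^*-C\psi_n$. It suffices to construct $\hat F$ with $\max_\delta|\hat F(\delta)-F(\delta)|\le C\psi_n$ with probability at least $1-1/n$, and to let $\tilde\delta$ maximize $\hat F$. Split the sample into three parts of size $\lfloor n/3\rfloor$.

**Step 1: local scales.** Let $\hat p_j$ be the frequency of $I_j$ in the first part. Put
$$v_j=2\hat p_j+2/N,\qquad h_j=10\sqrt{Zv_j\log n/n}.$$
By Chernoff's bound, $\Pr(X\in I_j)\le v_j$ for all $j$, except on an event of probability at most $Ne^{-cn/N}$. Condition on a first part outside this event. Then $\mathbb EY_{jk}^2\le Zv_j$. Since $\sum_jv_j=4$,
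$$\sum_jh_j\le C\sqrt{N\log n/n},\qquad\sum_jh_j^2\le C\log n/n.\tag{7}$$

**Step 2: pilot estimates.** Fix $\delta$. Let $\tilde\nu_{jk}$ be the mean of $Y_{jk}$ in the second part, and let $e_j=\max_k|\tilde\nu_{jk}-\nu_{jk}|$. Because $v_j\ge2/N$, Bernstein's inequality gives $\Pr(e_j>h_j/2)\le2Kn^{-2}$ for large $n$.

Hence $S=\sum_j(e_j-h_j/2)^+$ has mean at most $C/n$. Changing one observation changes $S$ by at most $C/n$. For $t\ge1$, the bounded differences inequality gives
$$\Pr(S>C\sqrt{t/n})\le e^{-t}.\tag{8}$$

**Step 3: polynomial approximation.** On $[-1,1]^K$, define
$$\phi_j(u)=\max_k(\tilde\nu_{jk}/h_j+u_k)-\max_k\tilde\nu_{jk}/h_j.$$
This function is 1-Lipschitz and bounded by 1 in absolute value. If $e_j\le h_j$, then $u_j=(\nu_j-\tilde\nu_j)/h_j$ lies in its domain, and $\max_k\nu_{jk}=\max_k\tilde\nu_{jk}+h_j\phi_j(u_j)$.

Let $r=\lceil\kappa\log n\rceil$, with $\kappa\in(0,1)$ to be chosen below. Substitute $u_k=\cos t_k$ and convolve in each coordinate with the Jackson kernel of largest degree at most $r/K$. This yields a polynomial $\Pi_j$ of total degree at most $r$, with $|\Pi_j|\le1$ and $|\Pi_j-\phi_j|\le C/r$ on $[-1,1]^K$.

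The tensor Chebyshev coefficients of $\Pi_j$ are at most $2^K$ in absolute value. The absolute monomial coefficients of the Chebyshev polynomial of degree $i$ sum to at most $3^i$. So those of $\Pi_j$ sum to at most $2^K(r+1)^K3^r\le C4^r$.

**Step 4: the correction.** From the third part, take $r$ disjoint batches whose sizes are independent Poisson variables with mean $n/(6r)$. The available data suffice except with probability $e^{-cn}$, so we may analyze the construction with an unlimited supply. Observations in different cubes or different batches are then independent.

Let $\hat\nu^{(i)}_{jk}$ be $6r/n$ times the sum of $Y_{jk}$ over batch $i$. It has mean $\nu_{jk}$ and variance at most $6rZv_j/n\le h_j^2$. Put $\hat u^{(i)}_{jk}=(\hat\nu^{(i)}_{jk}-\tilde\nu_{jk})/h_j$. Form $\hat\Pi_j$ by replacing each monomial $u_{k_1}\cdots u_{k_l}$ of $\Pi_j$ with $\hat u^{(1)}_{jk_1}\cdots\hat u^{(l)}_{jk_l}$.

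Given the first two parts, the $\hat\Pi_j$ are independent and have means $\Pi_j(u_j)$. If $e_j\le h_j$, each $\hat u^{(i)}_{jk}$ has second moment at most 2, and therefore
$$\mathbb E\hat\Pi_j^2\le(C4^r2^{r/2})^2\le C36^r.$$
Let $[\cdot]_T$ denote clipping to $[-T,T]$, where $T=r36^r$. Define
$$\hat F(\delta)=\sum_j\big\{\max_k\tilde\nu_{jk}+h_j[\hat\Pi_j]_T\big\}.$$

**Step 5: the error.** If $e_j\le h_j$, clipping changes the conditional mean of $\hat\Pi_j$ by at most $\mathbb E\hat\Pi_j^2/T\le C/r$. The conditional bias of term $j$ is then at most $Ch_j/r$. If $e_j>h_j$, that bias is at most
$$e_j+Th_j\le2(1+T)(e_j-h_j/2).$$
Combine these bounds with (7), (8) and Hoeffding's inequality for the clipped terms. With probability at least $1-3e^{-t}$,
$$|\hat F(\delta)-F(\delta)|\le\frac Cr\sqrt{\frac{N\log n}n}+CT\sqrt{\frac{t\log n}n}.$$

Take $t=M\log K+2\log n$ and a union bound over the at most $K^M$ partitions. The first term is $O(\psi_n)$. Up to logarithmic factors, the second is at most $n^{4\kappa+(\beta-1)/2}$. Since $\beta<1/(2q+1)$, it is $o(\psi_n)$ for small $\kappa$. The total failure probability is at most $3n^{-2}+Ne^{-cn/N}+e^{-cn}$, which is below $1/n$ for large $n$. ∎

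### Proof of Theorem 5(II)

Set
$$N=\lceil(n\log n)^{1/(2q+1)}\rceil,\qquad r=\lceil4\log n\rceil,\qquad\alpha=\sqrt{rN/(8e^2n)}.$$
Then $\alpha\to0$ and $\alpha/r\asymp N^{-q}\asymp\psi_n$. Divide the treatments $1,\dots,M-1$ into $K$ nonempty *types*. The propensity of a type is always shared equally among its members. Let $\delta_i$ be the partition into types with treatment $M$ added to type $i$.

The support of $X$ has three parts. There are $K$ *anchors* of mass $1/(3K)$ each and one *offset point* of mass $1/3$, at fixed distinct positions in $[2/3,1]^d$. There are also $N$ *test points* of mass $1/(3N)$ each in $[0,1/3]^d$, at mutual distance at least $cN^{-1/d}$.

**Step 1: the anchors leave two candidates.** Put $\zeta=1/\{(K+1)M\}$. At each anchor, every type has propensity $1/(K+\zeta)$, and treatment $M$ has propensity $\zeta/(K+\zeta)$. At anchor $k$, type $k$ always succeeds and the other types always fail. Treatment $M$ succeeds with probability $1/2$ at anchors 1 and 2, and fails at the other anchors.

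Let $\ell(\delta)$ be the sum over the anchors of the failure probability of a best group. The success probabilities of any one group sum to 1 over the anchors. So $\ell(\delta)\ge1$ if one group is best at two anchors.

Otherwise, label the groups so that group $k$ is best at anchor $k$. If a treatment of type $k$ lies outside group $k$, then $\ell(\delta)\ge\zeta$, because its propensity is at least $\zeta$. The remaining partitions are the $\delta_i$, for which
$$\ell(\delta_1)=\ell(\delta_2)=\frac{\zeta}{2(1+\zeta)},\qquad \ell(\delta_i)=\frac{\zeta}{1+\zeta}\quad(i\ge3).$$
Thus $\delta_1$ and $\delta_2$ tie on the anchors. Up to relabeling, every other partition loses at least $c/M$ in value there.

**Step 2: the other points decide between them.** Off the anchors, each type and treatment $M$ have propensity $1/(K+1)$. All success probabilities are $1/2$, with two exceptions. At test point $j$, type 1 succeeds with probability $1/2+\alpha u_j$. At the offset point, type 2 succeeds with probability $1/2+\alpha\bar u$, where $\bar u=(\mathbb E_1u^++\mathbb E_2u^+)/2$ is computed from Lemma 10.

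Adding treatment $M$ to a type halves its deviation from $1/2$. Therefore
$$\mathcal V^*(\delta_2)-\mathcal V^*(\delta_1)=\frac{c_0\alpha}6\Big(\frac1N\sum_ju_j^+-\bar u\Big).\tag{9}$$

Under prior $i\in\{1,2\}$, draw the $u_j$ independently from law $i$ of Lemma 10. With probability tending to one, the averages of $u_j^+$ and $|u_j|$ are within $N^{-1/3}=o(1/r)$ of their means. Work on this event. The contributions of the non-anchor points to any two values $\mathcal V^*(\delta)$ then differ by $O(\psi_n)$. This is $o(1/M)$, since $\beta<q/(2q+1)$. By Step 1 and (9), $\Delta^*$ consists of the relabelings of $\delta_i$, and $\Psi\ge c\psi_n$.

The weights under $\delta_i$ are at most $c_0(K+1)\le Z$. At test point $j$ we have $\eta\le c_0\alpha|u_j|$, so
$$\mathbb E[\eta\tau^{-qd}]\le Cc_0(1+N^q\alpha/r)\le Cc_0.$$
By (6), the distribution belongs to $\mathcal P$.

**Step 3: the two mixtures are indistinguishable.** Condition on all covariates and treatments, whose law is the same under both priors. With probability tending to one, the number $n_j$ of type 1 observations at test point $j$ is at most $2n/N$ for every $j$. Then $4\alpha^2n_j\le r/e^2$.

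Code these outcomes as signs $s_1,\dots,s_{n_j}$. Under prior $i$, their density with respect to independent fair signs is $g_i=\mathbb E_i\prod_l(1+2\alpha us_l)$. Products over distinct sets of signs are orthonormal, and the first $r$ moments of $u$ agree. Hence
$$\|g_1-g_2\|_2^2\le4\sum_{k>r}\binom{n_j}k(4\alpha^2)^k\le4\sum_{k>r}\frac{(r/e^2)^k}{k!}\le4e^{-r}.$$

The total variation distance at one test point is thus at most $e^{-r/2}\le n^{-2}$. Different test points are conditionally independent, and all other outcomes have the same law under both priors. So the total variation distance between the two mixtures tends to zero. The two sets of optimal partitions are disjoint, so the two average error probabilities of any estimator sum to at least $1-o(1)$. Restricting each prior to the event in Step 2 changes these probabilities by $o(1)$. ∎

## Appendix C. Proofs of Lemmas

### Proof of Lemma 6

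The left side is linear in each $\alpha_j$, so it is largest when each $\alpha_j$ is a point mass. It therefore suffices to consider $g=\sum_j\ell_j(X)w_{G_j}$, where $G_1,\dots,G_N$ are groups of a common partition, with repetitions allowed.

Such a sequence is determined by three choices. First choose the set of least elements of the $K$ groups, in at most $\binom MK$ ways. Next choose the least element of each $G_j$, in at most $K^N$ ways. Finally, for each of the other $M-K$ treatments, specify which of the at most $N\wedge K$ distinct sets $G_j$ contains it, if any. There are thus at most $e^{H(N)}$ sequences.

We have $|g|\le\Lambda z$ and $\mathbb E[w_G^2|X]\le z\mu_G(X)\le z$. The Cauchy–Schwarz inequality gives
$$\mathbb Eg^2\le\Lambda\,\mathbb E\sum_j|\ell_j(X)|w_{G_j}^2\le\Lambda^2z.$$
Bernstein's inequality and a union bound complete the proof. ∎

### Proof of Lemma 7

Taking $t=s^2$ in Assumption 1(b) gives
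$$\mathbb E\big[\eta(X)\mathbb I[\tau(X)\le s]\big]\le eUs^{qd}.\tag{10}$$
On each cube, choose a label $k$ such that the cube meets $\mathcal X_k$, or any label if there is none. A point of $\mathcal X_l$ receives a label other than $l$ only if $\tau\le\sqrt d/b$ there. The first claim follows from (10).

For $y\in\mathbb R^d$, let $k(y)$ be the least index minimizing $\operatorname{dist}(y,\mathcal X_k)$. If $x\in\mathcal X_k$ and $|y-x|<\tau(x)/2$, then $k(y)=k$. Put
$$g(y)=(K-1)\mathbf W_{k(y)}\,\mathbb I\big[y\in[-1,2]^d\big].$$
Let $Y$ have an even Schwartz density whose Fourier transform is supported in the unit ball. One such density is the normalized square of a real even Schwartz function with Fourier support in the ball of radius $1/2$. Define $f^0(x)=\mathbb E\,g(x+Y/b)$.

The function $g$ satisfies the constraints, so its average $f^0$ does too. For $x\in\mathcal X_k$,
$$1-D^{f^0}_k(x)\le\Pr\{\tau(x)\le2|Y|/b\}+\Pr(|Y|>b).$$
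Multiply by $\eta(x)$, integrate, and apply (10) conditionally on $Y$. Together with Markov's inequality, this gives $\operatorname{Reg}(\delta^*,D^{f^0})\le Cb^{-qd}\,\mathbb E|Y|^{qd}$.

Let $\varphi$ be the $N(0,2\sigma^2I)$ density. A function $h$ with Fourier transform $\tilde h$ has squared norm $(2\pi)^{-2d}\int|\tilde h|^2/\varphi$ in $\mathcal H_\sigma$. The transform of $f^0$ vanishes outside $|\omega|\le b$ and is bounded in modulus by that of $g$. Plancherel's identity gives
$$\|f^0\|^2\le\pi^{-d/2}\sigma^de^{b^2/(4\sigma^2)}\|g\|_{L_2}^2\le3^dK^2b^dn.\qquad\blacksquare$$

### Proof of Lemma 8

By the preceding formula for the norm, $h(x)=\mathbb E[v(\omega)e^{i\omega\cdot x}]$, where $\omega\sim N(0,2\sigma^2I)$ and $\mathbb E|v(\omega)|^2=\|h\|^2$. We have
$$\Pr(|\omega|>5b)\le2^{d/2}e^{-25b^2/(8\sigma^2)}\le Cn^{-12}.$$
By the Cauchy–Schwarz inequality, these frequencies contribute at most $Cn^{-6}\|h\|$.

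For $|\omega|\le5b$ and $x\in\mathcal X$, replace $e^{i\omega\cdot x}$ by its Taylor polynomial of degree $s-1$, where $s=\lceil5e^2\sqrt d\,b\rceil$. The error is at most $(5\sqrt d\,b)^s/s!\le e^{-s}\le n^{-6}$. Thus $h$ is uniformly within $Cn^{-6}\|h\|$ of a polynomial of degree less than $s$. It remains to find a sampling formula that is exact for such polynomials and has $\sum_j|\ell_j|\le3^d$.

Let $d=1$ and write $x=(1+\cos t)/2$ with $t\in[0,\pi]$. A polynomial of degree at most $s$ in $x$ becomes a trigonometric polynomial $T$ of degree at most $s$. Let $\Phi_s(t)=\sum_{|k|<s}(1-|k|/s)e^{ikt}\ge0$ be the Fejér kernel. The de la Vallée Poussin kernel $V=2\Phi_{2s}-\Phi_s$ has degree $2s-1$, and its Fourier coefficients equal 1 for $|k|\le s$.

Averaging over the nodes $t_j=2\pi j/(3s)$ integrates trigonometric polynomials of degree less than $3s$ exactly. Hence
$$T(t)=\frac1{3s}\sum_{j=1}^{3s}T(t_j)V(t-t_j),\qquad\frac1{3s}\sum_{j=1}^{3s}|V(t-t_j)|\le3,$$
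where the inequality uses $|V|\le2\Phi_{2s}+\Phi_s$. Take $y_j=(1+\cos t_j)/2$ and $\ell_j(x)=V(t-t_j)/(3s)$. Tensor products give the formula in dimension $d$, with $N=(3s)^d$. Exactness for constants gives $\sum_j\ell_j=1$. ∎

### Proof of Lemma 9

For any fixed $\hat\theta$,
$$\frac1{|\Theta|}\sum_{\theta\in\Theta}B^{-4d_H(\hat\theta,\theta)}\le B^{-J/2}\{1+(B-1)B^{-4}\}^J\le B^{-J/2}e^{J/16}\le B^{-3J/8}.$$
Use the inequality $\mathbb E_Pg\le\mathrm{KL}(P,Q)+\log\mathbb E_Qe^g$ with $g=-4d_H\log B$. Here $P$ is the joint law of $\theta$ and the data, and under $Q$ the data follow the fixed law independently of $\theta$. This gives
$$4\log B\;\mathbb E\,d_H\ge\tfrac38J\log B-\tfrac18J\log B.\qquad\blacksquare$$

### Proof of Lemma 10

Let $u=\sin t$. Under law 1, give $t$ the density $\mathcal J_r(t)(1+\cos4rt)$, and under law 2 the density $\mathcal J_r(t)(1-\cos4rt)$. For $0\le k\le r$, the function $\mathcal J_r(t)\sin^kt$ has degree less than $4r$, so it is orthogonal to $\cos4rt$. Both densities therefore integrate to one, and the first $r$ moments of $u$ agree. Also $\mathbb E_i|u|\le2\int|t|\mathcal J_r(t)\,dt\le C/r$.

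Both laws are symmetric, so $\mathbb E_iu^+=\mathbb E_i|u|/2$. Put $a_j=\int\mathcal J_r(t)\cos(jt)\,dt$. These numbers are nonnegative and vanish for $|j|\ge2r$. From the expansion
$$|\sin t|=\frac2\pi-\frac4\pi\sum_{k\ge1}\frac{\cos2kt}{4k^2-1},$$
we obtain
$$\mathbb E_2u^+-\mathbb E_1u^+=-\int|\sin t|\,\mathcal J_r(t)\cos(4rt)\,dt=\frac2\pi\sum_{r<k<3r}\frac{a_{2k-4r}}{4k^2-1}.$$
The sum of the $a_j$ over even integers $j$ equals $\pi\{\mathcal J_r(0)+\mathcal J_r(\pi)\}$. The last display is therefore at least $\mathcal J_r(0)/(18r^2)\ge c/r$. ∎

## References

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39(2):1012–1041, 2011.

R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

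G. Gabbianelli, G. Neu, and M. Papini. Importance-weighted offline learning done right. In *Algorithmic Learning Theory*, 2024. arXiv:2309.15771.

C. Gao, Y. Lu, and H. H. Zhou. Rate-optimal graphon estimation. *Annals of Statistics*, 43(6):2624–2652, 2015.

E. L. Ionides. Truncated importance sampling. *Journal of Computational and Graphical Statistics*, 17(2):295–311, 2008.

J. Jiao, Y. Han, and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64(10):6672–6706, 2018.

Y. Jin, Z. Ren, Z. Yang, and Z. Wang. Policy learning "without" overlap: Pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900, 2022.

C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, and C. Szepesvári. Context-lumpable stochastic bandits. arXiv:2306.13053, 2023.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253, 1999.

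H. Ma, D. Zeng, and Y. Liu. Learning individualized treatment rules with many treatments: A supervised clustering approach using adaptive fusion. In *Advances in Neural Information Processing Systems*, 2022.

H. Ma, D. Zeng, and Y. Liu. Learning optimal group-structured individualized treatment rules with many treatments. *Journal of Machine Learning Research*, 24, 2023.

M. Qian and S. A. Murphy. Performance guarantees for individualized treatment rules. *Annals of Statistics*, 39(2):1180–1210, 2011.

I. Steinwart and C. Scovel. Fast rates for support vector machines using Gaussian kernels. *Annals of Statistics*, 35(2):575–607, 2007.

A. W. van der Vaart and J. H. van Zanten. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Annals of Statistics*, 37(5B):2655–2675, 2009.

Z. Wang. A general theory of outcome weighted learning for individualized treatment rules. arXiv:2603.10204, 2026.

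C. Zhang, Y. Liu, J. Wang, and H. Zhu. Reinforced angle-based multicategory support vector machines. *Journal of Computational and Graphical Statistics*, 25(3):806–825, 2016.

Y. Zhao, D. Zeng, A. J. Rush, and M. R. Kosorok. Estimating individualized treatment rules using outcome weighted learning. *Journal of the American Statistical Association*, 107(499):1106–1118, 2012.

K. Zhu, J. Chu, I. Lipkovich, W. Ye, and S. Yang. Doubly robust fusion of many treatments for policy learning. In *International Conference on Machine Learning*, 2025. arXiv:2505.08092.
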